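# Limits on Guaranteed Conservativeness of Fused Probability Density Functions (PDFs)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fused probability density function (PDF) is useful only if its probability regions can be trusted at the level where they are used. Lubold and Taylor call a PDF weakly conservative when its minimum volume sets are reliable above some threshold $\alpha'<1$, and they ask for fusion rules with a guarantee on $\alpha'$. We study this question in linear Gaussian networks with common information, where $\alpha'$ is a function of the random measurements. Call a rule *non-inflating* if its output has no flat regions and its minimum volume sets are no larger in volume than the largest among its inputs. With two sensors, no such rule can guarantee any threshold below one with probability greater than $\operatorname{erf}(1)=0.8427\ldots$ For a scalar state, equally weighted covariance intersection attains this probability with the best possible threshold, $\alpha'=0$. In every dimension it attains $\alpha'=0$ with probability greater than $0.8$. With $n$ sensors, a non-inflating rule can attain $\alpha'=0$ with probability bounded away from zero over all dimensions if and only if $n\le 6$. We also give limits for power mean rules and for Gaussian outputs with inflated covariance.

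**Keywords:** Distributed Data Fusion, Covariance Intersection, Minimum Volume Sets, Minimax Bounds

## 1. Introduction

Sensors in a network often share information without knowing which part is shared. A fusion rule then cannot recover the Bayesian posterior $p_t$, and its output $p_f$ is expected to err on the side of caution. Lubold and Taylor [1] formalized this through minimum volume (MV) sets. Their *weakly conservative* definition requires, among other things, that the MV set of $p_f$ at level $\alpha$ have mass at least $\alpha$ under $p_t$, for every $\alpha$ above a threshold $\alpha'<1$. The value of the threshold matters, as the following example shows.

**Example 1.** A vehicle fuses two estimates of an obstacle's position and avoids the fused 99.9% region. If $\alpha'=0.9$, the region is as safe as advertised. If $\alpha'=0.99999$, the fused PDF is still weakly conservative, but this says nothing about the region in use. The vehicle cannot tell which case has occurred, because $\alpha'$ depends on $p_t$.

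The design of rules with a guaranteed threshold is the first open direction listed in [1]. Since $\alpha'$ changes with the measurements, we ask two questions.

**Question #1:** With what probability can a fusion rule guarantee $\alpha'\le\alpha$?

**Question #2:** How much probability is lost by demanding $\alpha'=0$?

### 1.1 Prior guarantees for conservative fusion

Covariance intersection (CI) [2] reports an upper bound on its mean squared error matrix. Its optimality among conservative linear rules is studied in [3, 4], and inverse covariance intersection [5] tightens the bound when correlation comes from common information. These guarantees average over the measurements. They do not say whether a reported region has enough mass under the posterior that was actually realized.

Entropy-based definitions for general PDFs appear in [6, 7]. In [1], weak conservativeness is established for the linear pool, the log-linear pool and the power means of [8], under factorization and normalizability assumptions, with no bound on $\alpha'$. Later work such as [9] discusses this definition but evaluates rules through covariances and consistency tests.

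The closest quantitative result we know is due to Kaplan and Liu [10]. In our terms, they found numerically that $\mathrm N(0,1)$ has threshold at most $0.917$ with respect to (w.r.t.) $\mathrm N(d,\sigma^2)$ when $d^2+\sigma^2\le1$. This is a scalar result for a bounded shift. In fusion, the shift is random and unbounded.

### 1.2 Contributions

Table 1 summarizes the main results. For two sensors and a scalar state, they answer both questions exactly among non-inflating rules. The best probability is $\operatorname{erf}(1)$ for every threshold, so demanding $\alpha'=0$ costs nothing. In higher dimensions, our bounds differ by less than $0.04$.

| Rule | Sensors | Dimension | Threshold | Worst-case probability | Proposition |
|---|---|---|---|---|---|
| Any non-inflating | 2 | any | any $\alpha<1$ | $\le\operatorname{erf}(1)$ | 1 |
| CI | 2 | 1 | 0 | $=\operatorname{erf}(1)$ | 7 |
| CI | 2 | any | 0 | $>0.803$ | 7 |
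| CI | $\le6$ | any | 0 | $\ge1/36$ | 8 |
| Any non-inflating | $\ge7$ | $m\to\infty$ | 0 | $\to0$ | 2 |
| Linear pool | 2 | 1 | any $\alpha<1$ | $<0.896$ | 3 |
| Any power mean | 2 | 1 | any $\alpha<1$ | $<0.972$ | 3 |

*Table 1: Guarantees over linear Gaussian networks. CI, the linear pool and the power means use equal weights.*

The negative results use networks that satisfy the assumptions of [1]. Proposition 4 shows that non-inflating rules have no positive guarantee once non-Gaussian networks are allowed. Proposition 9 finds the covariance inflation that a Gaussian output needs for higher confidence.

Section 2 defines the problem, Section 3 proves the limits, and Section 4 analyzes CI. Section 5 concludes.

### 1.3 Notation

The state lies in $\mathbb R^m$, and there are $n\ge2$ sensors. As in [1], the inputs are $p_i\propto p_C\,p_{i\setminus C}$ and the Bayesian result is $p_t\propto p_C\prod_i p_{i\setminus C}$. Here $p_C$ contains the prior and the common measurements.

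We write $P(S)$ for the mass of $S$ under a PDF $p$, and $\Pr$ for probability over the state and measurements. Lebesgue measure is $\lambda$. The PDF $\mathrm N(0,I)$ is denoted $\varphi$, and $B_\alpha$ is the centered ball with mass $\alpha$ under $\varphi$. The variables $\xi_1,\xi_2,\ldots$ are independent and $\chi^2_1$ distributed, so $\Pr(\xi_1\le2)=\operatorname{erf}(1)$.

## 2. Definition of a Guarantee

This section recalls the conditions of [1] and then records two properties of Gaussian networks.

### 2.1 The Threshold

An MV set $M_p(\alpha)$ is a set of least volume with mass $\alpha$ under $p$. We call $p$ *non-flat* if $\lambda\{p=s\}=0$ for all $s>0$. Its MV sets are then super-level sets and are unique up to null sets. The conditions of [1] on a candidate $p_c$ are as follows.

**Condition 1.** $\operatorname{supp}(p_c)\supseteq\operatorname{supp}(p_t)$.

**Condition 2.** $P_t(M_t(\alpha))\ge P_c(M_t(\alpha))$.

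**Condition 3.** $P_t(M_c(\alpha))\ge P_c(M_c(\alpha))$ for some MV set $M_c(\alpha)$.

**Definition 1.** The *threshold* $\alpha'(p_c,p_t)$ is the infimum of those $a\in(0,1)$ for which the conditions hold at every $\alpha\in[a,1)$. It equals $1$ if there is no such $a$.

Weak conservativeness means $\alpha'<1$. If $p_c$ is non-flat and $0<\alpha<1$, letting the level decrease to $\alpha$ shows that
$$\alpha'\le\alpha\quad\Longrightarrow\quad P_t(M_c(\alpha))\ge\alpha. \tag{1}$$

A rule can make (1) likely by reporting enormous sets, so we need a restriction on size.

**Definition 2.** A measurable rule $p_f=\mathcal F(p_1,\ldots,p_n)$ is *non-inflating* if, for Gaussian inputs, $p_f$ is non-flat and $\lambda(M_f(\alpha))\le\max_i\lambda(M_i(\alpha))$ for all $\alpha\in(0,1)$.

The volume condition says that fusion is no less informative than the worst input. Non-flatness prevents the set in Condition 3 from being chosen with knowledge of $p_t$. The rule may be nonlinear, and its output need not be Gaussian or unimodal.

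### 2.2 Linear Gaussian Networks

A *linear Gaussian network* has a nondegenerate Gaussian prior, one common measurement, and one private measurement per sensor. Each measurement is a linear function of the state plus independent nondegenerate Gaussian noise. Let $\Lambda_C\succ0$ be the precision matrix of $p_C$, and let $A_i\succeq0$ be the information matrix of the $i$th private measurement.

**Definition 3.** The *guarantee* of a rule is
$$G_{m,n}(\mathcal F,\alpha)=\inf\ \Pr\big(\alpha'(p_f,p_t)\le\alpha\big),$$
where the infimum is over linear Gaussian networks with $n$ sensors on $\mathbb R^m$.

Throughout, CI means $p_f\propto\prod_ip_i^{1/n}$. It is non-inflating because $\log\det$ is concave. With $A=\sum_iA_i$, the precisions of CI and of $p_t$ are $\Lambda_f=\Lambda_C+A/n$ and $\Lambda_t=\Lambda_C+A$. Denote their means by $\mu_f$ and $\mu_t$.

Invertible affine maps preserve $\alpha'$, so we may choose coordinates in which
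$$\Lambda_f=I,\qquad \Lambda_t=\operatorname{diag}(J_1,\ldots,J_m),\qquad n>J_1\ge\cdots\ge J_m\ge1 .$$
Define
$$\beta_n(J)=(J-1)(1-J/n).$$

**Property 1.** *For CI, the coordinates of $d=\mu_t-\mu_f$ are independent centered Gaussians with variances $\beta_n(J_j)/J_j$.*

*Proof.* In information form, $\mu_f-x=e_C+\frac1n\sum_ie_i$, where $e_C\sim\mathrm N(0,\Lambda_C)$ and $e_i\sim\mathrm N(0,A_i)$ are independent. Its covariance is $\Lambda_C+A/n^2=I-(\Lambda_t-I)/n$. The Bayesian error $x-\mu_t$ has covariance $\Lambda_t^{-1}$ and is independent of $d$. Hence
$$\operatorname{Cov}(d)=I-(\Lambda_t-I)/n-\Lambda_t^{-1}, \tag{2}$$
which is diagonal with the stated entries. ∎

Our negative results use the following *symmetric network*. Its coordinates are independent, and each has a parameter $J\in(1,n)$. Put $a=(J-1)/(n-1)$. In that coordinate, the prior is $\mathrm N(0,1/\eta)$ for a small $\eta>0$. The state is observed directly, with precision $1-a-\eta$ by the common measurement and precision $a$ by each private measurement. Every input has the form $\mathrm N(\mu_i,I)$, and $\Lambda_t=\operatorname{diag}(J_j)$.

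**Property 2.** *In the symmetric network, the coordinates of $\mu_t$ are independent Gaussians given the inputs. Their conditional variances are deterministic and tend to $\beta_n(J_j)/J_j$ as $\eta\to0$.*

*Proof.* Consider one coordinate. We have $\mu_i=(1-\eta)x+w_C+w_i$, with independent noises of variances $1-a-\eta$ and $a$. The average of the $\mu_i$ is sufficient for $x$, so
$$\operatorname{Var}(x\mid\mu_1,\ldots,\mu_n)=\Big(\eta+\frac{(1-\eta)^2}{1-a-\eta+a/n}\Big)^{-1}\longrightarrow 1-\frac{J-1}{n}.$$
By the law of total variance, the conditional variance of $\mu_t$ is this quantity minus $1/J$. ∎

In particular, $\mu_t$ can lie arbitrarily far away whatever the inputs are. No rule with non-flat outputs can therefore guarantee a threshold below one with certainty.

## 3. Limits on Fusion Rules

We first treat all non-inflating rules, then the power means, and finally non-Gaussian networks.

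### 3.1 Non-Inflating Rules

The following property says that a set no larger than $B_\alpha$ can serve only a small range of true means. We prove it in Appendix A.

**Property 3.** *Fix $m$, $\alpha\in(0,1)$ and $\rho>1$. Let $\Sigma\preceq I$ be diagonal, with $\sigma=\operatorname{tr}(I-\Sigma)>0$ sufficiently small. For every set $S$ with $\lambda(S)\le\lambda(B_\alpha)$, the set*
$$K(S)=\Big\{\mu:\int_S\mathrm N(\mu,\Sigma)\ge\alpha\Big\}$$
*has diameter at most $2\sqrt{\rho\sigma}$.*

**Proposition 1.** *For every non-inflating rule and every $\alpha\in[0,1)$,*
$$G_{m,n}(\mathcal F,\alpha)\le\min_{1\le k\le m}\Pr\Big(\chi^2_k\le\frac{kn}{n-1}\Big).$$
*In particular, $G_{m,2}(\mathcal F,\alpha)\le\operatorname{erf}(1)$.*

*Proof.* The guarantee is nondecreasing in $\alpha$, so assume $\alpha>0$. Use the symmetric network with $1/J_j=1-\varepsilon$ for $j\le k$ and $1/J_j=1-\varepsilon^2$ for $j>k$. Take $\Sigma=\Lambda_t^{-1}$, so that $\sigma=k\varepsilon+(m-k)\varepsilon^2$.

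The set $S=M_f(\alpha)$ is determined by the inputs and has volume at most $\lambda(B_\alpha)$. By (1), the event $\alpha'\le\alpha$ requires $\mu_t\in K(S)$.

Condition on the inputs and on the last $m-k$ coordinates of $\mu_t$. The first $k$ coordinates are independent Gaussians with a common variance $v$. By Property 3, they must fall in a fixed set of diameter at most $2\sqrt{\rho\sigma}$. By the isodiametric inequality, this set has no more volume than a $k$-dimensional ball of radius $\sqrt{\rho\sigma}$. Among sets of a given volume, the ball centered at the mean has the most Gaussian mass. Therefore
$$\Pr(\alpha'\le\alpha)\le\Pr(\chi_k^2\le\rho\sigma/v).$$
Property 2 gives $v\to\varepsilon(1-J_1/n)$ as $\eta\to0$. Now let $\varepsilon\to0$ and then $\rho\to1$. ∎

The constant for two sensors has a simple meaning. The Bayesian variance is smaller than the input variance by $\varepsilon$, while the Bayesian mean is uncertain with variance about $\varepsilon/2$. A region keeps its mass only if the squared shift is covered by the decrease in variance, which requires $\xi_1\le2$.

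The proof applies even if the rule is told every precision in the network. The same is true of the next result.

**Proposition 2.** *Fix $n\ge7$. Then $G_{m,n}(\mathcal F,0)$ tends to zero exponentially in $m$, uniformly over non-inflating rules.*

*Proof.* Use the symmetric network with every $J_j=\sqrt n$. The limiting variance in Property 2 is
$$(1-n^{-1/2})^2\ge(1-7^{-1/2})^2>0.386>1/e .$$
Choose $\eta$ so that the conditional variance $v$ exceeds $1/e$, and choose $\theta\in(0,1)$ with $ve^\theta>1$. Neither choice depends on $m$.

Since $\lambda(B_\alpha)/\alpha\to(2\pi)^{m/2}$ as $\alpha\to0$, we can fix $\alpha$ for which this ratio is at most $2(2\pi)^{m/2}$. Let $S=M_f(\alpha)$ and $\Sigma=\Lambda_t^{-1}$. The function $\mu\mapsto\int_S\mathrm N(\mu,\Sigma)$ integrates to $\lambda(S)$, so Markov's inequality gives $\lambda(K(S))\le2(2\pi)^{m/2}$.

The event $\alpha'=0$ requires $\mu_t\in K(S)$. Given the inputs, the density of $\mu_t$ is at most $(2\pi v)^{-m/2}e^{-\theta m/2}$ at squared distance more than $\theta mv$ from its mean. Hence
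$$\Pr(\alpha'=0)\le\Pr(\chi^2_m\le\theta m)+2(ve^\theta)^{-m/2}.$$
Both terms decay exponentially. ∎

### 3.2 Power Mean Rules

The linear pool enlarges its MV sets when its inputs disagree, so Proposition 1 does not cover it. This enlargement is still not enough. Let $\mathcal P_q$ be the rule $p_f\propto\big((p_1^q+p_2^q)/2\big)^{1/q}$, defined by limits at $q=0,\pm\infty$.

**Proposition 3.** *For every $\alpha<1$ and $q\in[-\infty,\infty]$, we have $G_{1,2}(\mathcal P_q,\alpha)<0.972$. For the linear pool, $G_{1,2}(\mathcal P_1,\alpha)<0.896$.*

*Proof.* Use the symmetric network with $J=1+u$, and move the origin to $(\mu_1+\mu_2)/2$. The inputs are $\mathrm N(\pm h,1)$ and $p_t=\mathrm N(d,1/J)$. Exchanging the sensors fixes $d$ and reverses $h$, so these jointly Gaussian variables are independent. By Property 1, we may write
$$d=g\sqrt{\frac{u(1-u)}{2(1+u)}},\qquad h=g'\sqrt{\frac u2},$$
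with $g,g'$ independent standard Gaussians.

The output is proportional to $\varphi(x)w_q(hx)$, where $w_q(z)=\cosh(qz)^{1/q}$. The function $\log w_q$ is even, $1$-Lipschitz and zero at the origin. It follows that $[-r,r]$ is the MV set of $p_f$ at its own level whenever $r>2|h|$.

Fix $g$, $g'$ and $t>0$. Put $r=t\sqrt{2/u}$ and let $u\to0$. The level of $[-r,r]$ tends to one. Writing $\bar\Phi$ for the standard Gaussian tail, Mills' ratio and the Lipschitz bound give
$$\frac{P_f(|x|>r)}{2\bar\Phi(r)}\to w_q(tg'),\qquad \frac{P_t(|x|>r)}{2\bar\Phi(r)}\to e^{-t^2}\cosh(tg).$$
If the second limit exceeds the first, then Condition 3 fails at a level above $\alpha$ for all small $u$. By Fatou's lemma,
$$1-G_{1,2}(\mathcal P_q,\alpha)\ge\Pr\big(e^{-t^2}\cosh(tg)>w_q(tg')\text{ for some }t>0\big).$$

For any $q$, use $w_q(z)\le e^{|z|}$, $\cosh z\ge e^{|z|}/2$ and $t=\sqrt{\log2}$. The last probability is then at least
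$$\Pr\big(|g|-|g'|>2\sqrt{\log2}\big)=2\bar\Phi\big(\sqrt{2\log2}\big)^2>0.028 .$$
For $q=1$, expansion at $t=0$ shows that it is at least $\Pr(g^2-g'^2>2)$. The variable $(g^2-g'^2)/2$ is a product of independent standard Gaussians, with Bessel density $K_0(|z|)/\pi$. This probability is therefore $\pi^{-1}\int_1^\infty K_0(z)\,dz>0.104$. ∎

### 3.3 Non-Gaussian PDFs

**Proposition 4.** *Fix $m$ and $\alpha\in(0,1)$. There are two-sensor networks, with full supports and normalizable likelihoods, in which $\Pr(\alpha'\le\alpha)$ is arbitrarily small for every non-inflating rule.*

*Proof.* For small $\varepsilon$, let $\ell(x)=(1-\varepsilon\mathbf 1_{B_\alpha}(x))e^{-\varepsilon^2\|x\|^2}$, and take the prior proportional to $\varphi/\ell$. Given $x$, each sensor is independently silent with probability $\ell(x)$. Otherwise it measures $x$ in Gaussian noise.

Both sensors are silent with probability $\int\varphi\ell\big/\int(\varphi/\ell)$, which tends to one as $\varepsilon\to0$. In that event, $p_1=p_2=\varphi$ and $p_t\propto\varphi\ell$. Thus $\|p_t-\varphi\|_\infty=O(\varepsilon)$ and
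$$P_t(B_\alpha)=\alpha-\varepsilon\alpha(1-\alpha)+O(\varepsilon^2).$$
By (A.1) and (A.2) in Appendix A, every set of volume at most $\lambda(B_\alpha)$ has mass less than $\alpha$ under $p_t$. Now apply (1). ∎

## 4. Guarantees for Covariance Intersection

We first derive tests that verify the conditions at all levels at once. We then bound the probability that CI passes them.

### 4.1 Useful Tests for a Zero Threshold

In this subsection, $p_c=\mathrm N(0,I)$ and $p_t=\mathrm N(d,\operatorname{diag}(1/J_j))$, with $J_1\ge\cdots\ge J_m\ge1$. Put $\nu_j=J_jd_j^2$. The first test uses the known principle that infinitely divisible laws can be ordered through their Lévy measures [11].

**Proposition 5.** *The threshold is zero if*
$$\sum_j\nu_je^{-J_jt}\le\sum_j\int_1^{J_j}\frac{e^{-st}}s\,ds\qquad\text{for all }t>0. \tag{3}$$

*Proof.* Condition 1 is immediate. Anderson's inequality [12] states that translating a symmetric convex set cannot increase its mass under a centered Gaussian. A sample from $p_c$ is a sample from $p_t$ plus an independent random shift, and $M_t(\alpha)$ is an ellipsoid centered at $d$. This gives Condition 2 at every level.

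For Condition 3, let $X\sim p_t$. For $\theta>0$,
$$\mathbb Ee^{-\theta\|X\|^2/2}=\prod_j\Big(1+\frac\theta{J_j}\Big)^{-1/2}\exp\Big(-\frac{\nu_j\theta}{2(J_j+\theta)}\Big)=\exp\Big(-\int_0^\infty(1-e^{-\theta z})\,\Pi(dz)\Big),$$
where $\Pi(dz)=\frac12\sum_j(z^{-1}+\nu_jJ_j)e^{-J_jz}\,dz$. The tail of this measure is
$$T(t)=\Pi((t,\infty))=\frac12\sum_j\Big(\int_{J_j}^\infty\frac{e^{-st}}s\,ds+\nu_je^{-J_jt}\Big).$$
Thus $\|X\|^2/2$ has the law of $\sum_iT^{-1}(\Gamma_i)$, where the $\Gamma_i$ are the points of a unit-rate Poisson process on $(0,\infty)$ [13].

The same representation holds for $p_c$, with the tail $T_0$ obtained by setting $J_j=1$ and $\nu_j=0$. Inequality (3) says that $T\le T_0$. Using the same Poisson points in both sums shows that the norm is stochastically smaller under $p_t$ than under $p_c$. Hence $P_t(B_\alpha)\ge\alpha$ for all $\alpha$. ∎

**Proposition 6.** *Let $u_j=J_j-1$ and $b=1+\sqrt2$. The threshold is zero if there are $y_j\ge0$ satisfying either of the following.*

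*(a) $\nu_j\le y_j\log J_j$ for all $j$, and $y_1+\cdots+y_k\le k$ for all $k\le m$.*

*(b) $\nu_j\le y_ju_j/(1+u_j)$ for all $j$, and*
$$\sum_{j=1}^mu_j(y_j-1)\le0, \tag{4}$$
$$\sum_{j=2}^k(y_j-1)\le b\qquad\text{for }2\le k\le m. \tag{5}$$

*Proof.* We verify (3) for a fixed $t>0$.

(a) The numbers $a_j=\int_1^{J_j}e^{-st}s^{-1}ds$ are nonnegative and nonincreasing in $j$, and $e^{-J_jt}\log J_j\le a_j$. The left side of (3) is therefore at most $\sum_jy_ja_j$. Summation by parts bounds this by $\sum_ja_j$.

(b) Let $H(s)=e^{-st}/(1+s)$. After multiplying (3) by $e^t$, it suffices to prove
$$\sum_jy_ju_jH(u_j)\le\sum_j\int_0^{u_j}H(s)\,ds.$$
We have $H(s)=\int_0^\infty(z-s)_+H''(z)\,dz$ with $H''\ge0$. It is therefore enough to show that, for every $z>0$,
$$L(z):=\sum_j\Big(y_ju_j(z-u_j)_+-\int_0^{u_j}(z-s)_+\,ds\Big)\le0 .$$
On $[u_1,\infty)$, the function $L$ is affine, and its slope is nonpositive by (4). So assume $0<z\le u_1$. With $v_j=\min(u_j/z,1)$,
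$$L(z)/z^2=\sum_j\big(y_jv_j(1-v_j)-v_j+v_j^2/2\big).$$
The first term equals $-1/2$. Each other term can only increase when $v_j$ is replaced by $w_j=\min(v_j,1/2)$. Hence
$$L(z)/z^2\le-\frac12+\sum_{j\ge2}\Big((y_j-1)w_j(1-w_j)-\frac{w_j^2}2\Big).$$
If $m=1$ we are done. Otherwise, the weights $w_j(1-w_j)$ are nonincreasing, so (5) and summation by parts give
$$L(z)/z^2\le-\frac12+bw_2(1-w_2)-\frac{w_2^2}2\le-\frac12+\frac{b^2}{4b+2}=0 .$$
The last equality holds because $b^2=2b+1$. ∎

### 4.2 Two Sensors

Test (b) reduces infinitely many levels to one weighted inequality, (4), and a random walk condition, (5), that rarely fails. For (4) we use a theorem of Székely and Bakirov [14]: if $w_j\ge0$, $\sum_jw_j=1$ and $x\ge1.54$, then
$$\Pr\Big(\sum_jw_j\xi_j\le x\Big)\ge\Pr(\xi_1\le x). \tag{6}$$

**Proposition 7.** *For every $m$ and every $\alpha\in[0,1)$,*
$$G_{1,2}(\mathrm{CI},\alpha)=\operatorname{erf}(1),\qquad 0.803<G_{m,2}(\mathrm{CI},\alpha)\le\operatorname{erf}(1).$$
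*Moreover, in any two-sensor linear Gaussian network and any fixed direction, the marginal of CI has threshold zero w.r.t. the marginal of $p_t$ with probability at least $\operatorname{erf}(1)$.*

*Proof.* The upper bounds are Proposition 1, so it remains to bound $\Pr(\alpha'=0)$ from below. By Property 1,
$$\nu_j=\frac{\xi_j}2\,u_j(1-u_j)\le\frac{\xi_j}2\,\frac{u_j}{1+u_j}.$$
Apply Proposition 6(b) with $y_j=\xi_j/2$. By (6), event (4) has probability at least $\operatorname{erf}(1)$. If $m=1$, condition (5) is empty, which proves the first claim.

For general $m$, Appendix B shows that (5) has probability at least $0.954$. Both events are decreasing in the independent variables $y_j$, and such events are positively correlated by Harris's inequality [15]. Hence
$$\Pr(\alpha'=0)\ge0.954\operatorname{erf}(1)>0.803 .$$

Finally, let $e$ be a unit vector in the coordinates of Section 2.2. The marginal of $p_t$ along $e$ has precision $J=(e^\top\Lambda_t^{-1}e)^{-1}$, and $J\le e^\top\Lambda_te$ by Cauchy–Schwarz. By (2), the variance of $e^\top d$ is at most $\beta_2(J)/J$. The argument for $m=1$ now applies. ∎

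### 4.3 Up to Six Sensors

For $c\ge1$, let $\mathrm{CI}_c$ be CI with its covariance multiplied by $c$, and define
$$\tau_n(c)=\inf_{1<J<n}\frac{\log(cJ)}{\beta_n(J)} .$$
Standardizing the output of $\mathrm{CI}_c$ changes $J_j$ to $cJ_j$ and leaves $\nu_j=\beta_n(J_j)\xi_j$ unchanged. Proposition 6(a), with $y_j=\xi_j/\tau_n(c)$, gives
$$G_{m,n}(\mathrm{CI}_c,0)\ge\Pr\big(\xi_1+\cdots+\xi_k\le k\,\tau_n(c)\text{ for all }k\le m\big). \tag{7}$$

**Proposition 8.** *If $n\le6$, then $G_{m,n}(\mathrm{CI},0)\ge1/36$ for every $m$. Consequently, non-inflating rules can achieve $\inf_mG_{m,n}(\mathcal F,0)>0$ if and only if $n\le6$.*

*Proof.* The averages $(\xi_1+\cdots+\xi_k)/k$ form a nonnegative reverse martingale with mean one. By Doob's inequality, the right side of (7) is at least $1-1/\tau_n(c)$. Since $\beta_n\le\beta_6$, it suffices to show that $\beta_6(J)\le\frac{35}{36}\log J$ on $(1,6)$.

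For $J\ge1$,
$$\log J\ge\frac{3(J^2-1)}{J^2+4J+1},$$
because the difference vanishes at $1$ and has derivative $(J-1)^4/\big(J(J^2+4J+1)^2\big)$. Therefore
$$\frac{\beta_6(J)}{\log J}\le\frac{(6-J)(J^2+4J+1)}{18(J+1)}=\frac{35}{36}-\frac{(J+2)(J-2)^2-\frac32(J-2)+\frac12}{18(J+1)} .$$
The last numerator is positive, since $J+2\ge3$ and $3z^2-\frac32z+\frac12>0$ for all $z$. The second claim follows by combining this bound with Proposition 2. ∎

### 4.4 Inflated Covariances

By Proposition 1, a guarantee above $\operatorname{erf}(1)$ requires leaving the non-inflating class. For Gaussian outputs, we can determine the cost.

**Proposition 9.** *Let $n=2$, $c\ge1$ and $\tau=\tau_2(c)$.*

*(a) For $m=1$, consider rules that output a Gaussian whose variance is at most $c$ times the larger input variance. The largest value of $G_{1,2}(\mathcal F,0)$ is $\Pr(\xi_1\le\tau)$, and $\mathrm{CI}_c$ attains it.*

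*(b) As $c\to\infty$,*
$$\sup_m\big(1-G_{m,2}(\mathrm{CI}_c,0)\big)=(1+o(1))\Pr(\xi_1>\tau)=c^{-4+o(1)} .$$

*Proof.* (a) Use the symmetric network with parameter $J$. If $\alpha'=0$, letting $\alpha\to0$ in (1) gives $p_t(\mu_f)\ge p_f(\mu_f)\ge(2\pi c)^{-1/2}$. This implies $J(\mu_t-\mu_f)^2\le\log(cJ)$.

Given the inputs, this event is most likely when $\mu_f$ is the conditional mean of $\mu_t$. Letting $\eta\to0$ in Property 2 bounds the guarantee by $\Pr\big(\xi_1\le\log(cJ)/\beta_2(J)\big)$. Now minimize over $J$. Attainment follows from (7).

(b) The lower bound is part (a). By (7) and Chernoff's bound, the failure probability in any dimension is at most
$$\Pr(\xi_1>\tau)+\sum_{k\ge2}(\tau e^{1-\tau})^{k/2}$$
when $\tau>1$. The sum is $O(\tau e^{-\tau})$, while the first term has order $\tau^{-1/2}e^{-\tau/2}$. Finally, $\beta_2\le1/8$ with equality at $J=3/2$, so $8\log c\le\tau\le8\log(3c/2)$. ∎

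## 5. Conclusion

This paper bounds how far the statement $\alpha'<1$ in [1] can be strengthened. In two-sensor linear Gaussian networks, every non-inflating rule misses any prescribed threshold with worst-case probability above 15.7%. Equally weighted CI meets this limit for scalar states while being conservative at every level, and it comes within four percentage points in every dimension. For non-inflating rules, a dimension-free guarantee at all levels is possible with six sensors and impossible with seven.

Three questions remain. First, we have not determined the exact two-sensor constant for $m\ge2$, which lies between $0.803$ and $\operatorname{erf}(1)$. Second, Proposition 2 uses levels near zero, so it leaves open the best guarantee at a fixed level with many sensors. Third, the definition in [1] counts any shortfall in mass as a failure, and the networks in Proposition 1 have weak private information, so the shortfall there can be small. A version of the definition with a tolerance may have different limits.

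## Appendix A. Proof of Property 3

Write $B=B_\alpha$, and let $s$ be the value of $\varphi$ on its boundary. For any PDF $g$ and any $S$ with $\lambda(S)\le\lambda(B)$,
$$\int_Sg\le\Psi(g):=s\lambda(B)+\int(g-s)_+ . \tag{A.1}$$
The functional $\Psi$ is translation invariant and $1$-Lipschitz in $L^1$, and $\Psi(\varphi)=\alpha$.

Let $\delta=\|g-\varphi\|_\infty$. The difference $\Psi(g)-\int_Bg$ is the integral of $|g-s|$ over the symmetric difference of $B$ and $\{g>s\}$. On that set, both $|g-s|$ and $|\varphi-s|$ are at most $\delta$. The shell $\{|\varphi-s|\le\delta\}$ has volume $O(\delta)$ as $\delta\to0$, so
$$\Psi(g)=\int_Bg+O(\delta^2). \tag{A.2}$$

Suppose the property fails. After translating $S$, there is a sequence with $\sigma\to0$, $\pm h\in K(S)$ and $\|h\|^2>\rho\sigma$. By (A.1), the PDF $g=\frac12\mathrm N(h,\Sigma)+\frac12\mathrm N(-h,\Sigma)$ satisfies $\Psi(g)\ge\alpha$.

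First, we show that $h\to0$. Let $g_h$ be the same mixture with $\Sigma=I$. Then $\|g-g_h\|_1\to0$ uniformly in $h$. For real $a$ and $a'$,
$$a_++a'_+-(a+a')_+\ge\min\{a_+,(-a')_+\}.$$
Integrating this inequality gives
$$\alpha-\Psi(g_h)\ge\frac12\int\min\big\{(\varphi(x)-s)_+,\ (s-\varphi(x+2h))_+\big\}\,dx .$$
The right side is continuous in $h$, is positive for $h\ne0$, and has a positive limit as $\|h\|\to\infty$. Since $\Psi(g_h)\ge\alpha-o(1)$, we must have $h\to0$.

Second, since $\sigma<\|h\|^2$, Taylor expansion gives, uniformly in $x$,
$$g=\varphi+\tfrac12\operatorname{tr}\big[(hh^\top-(I-\Sigma))\nabla^2\varphi\big]+o(\|h\|^2).$$
By symmetry and the divergence theorem, $\int_B\nabla^2\varphi=-\kappa I$ for some $\kappa>0$. Equation (A.2) now yields
$$\Psi(g)=\alpha-\tfrac\kappa2\big(\|h\|^2-\sigma\big)+o(\|h\|^2).$$
Since $\|h\|^2-\sigma>(1-1/\rho)\|h\|^2$, this is eventually less than $\alpha$, a contradiction. ∎

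## Appendix B. Probability of Condition (5)

We use an exponential supermartingale with an overshoot correction, as in [16]. The variables $y_j=\xi_j/2$ have density proportional to $y^{-1/2}e^{-y}$. Let $W_1=0$ and $W_k=\sum_{j=2}^k(y_j-1)$, and let $R$ be the first $k$ with $W_k>b$.

For $\theta=0.79$,
$$\mathbb Ee^{\theta(y_j-1)}=e^{-\theta}(1-\theta)^{-1/2}<1 .$$
Thus $e^{\theta W_k}$ is a nonnegative supermartingale, and $\mathbb E[e^{\theta W_R};R<\infty]\le1$.

Given the past and the event $R=k$, the overshoot $W_R-b$ has the law of $y-a$ conditioned on $y>a$, where $a=1+b-W_{k-1}\ge1$. Its density at $z>0$ is proportional to $(a+z)^{-1/2}e^{-z}$. The ratio of this density to the one for $a=1$ is nondecreasing in $z$. The conditional mean of $e^{\theta(W_R-b)}$ is therefore at least
$$\mathbb E\big[e^{\theta(y-1)}\mid y>1\big]=\frac{e^{-\theta}\operatorname{erfc}(\sqrt{1-\theta})}{\sqrt{1-\theta}\,\operatorname{erfc}(1)}>3.25 .$$
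Since $e^{-\theta b}<0.149$, we conclude that $\Pr(R<\infty)<0.149/3.25<0.046$. ∎
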